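# Posterior sampling for two-community models in general geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two hidden communities are observed through a known array of noisy pairwise measurements. Suppose that the total signal-to-noise ratio at each vertex lies between $\kappa$ and $\kappa^2$ for a large constant $\kappa$, and that every cut with at least $\log^7 n$ vertices on each side carries signal at least $\log^7 n$. We prove that the posterior can be sampled in polynomial time, with vanishing expected total variation error, in two regimes. In the first, every measurement has bias at most $\log^{-8}n$, and the threshold on $\kappa$ is absolute. In the second, the data form a block model with edge probabilities $O(n^{-\epsilon})$ and contrast at most $1-\epsilon$. The average degree may then be constant, and the threshold depends only on $\epsilon$. No spectral gap, symmetry, or low-rank structure is assumed. The proof has two parts. A recovery algorithm labels almost every vertex of every neighborhood correctly, by finding weak expanders and merging them exactly. A Gibbs sampler, started from this labeling, is then annealed to the posterior.

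**Contents**

1. Introduction
2. Recovery on a weak expander
3. Seeds, votes, and merges
4. A locally confined phase
5. Disagreement fibers
6. Annealing to the exact posterior

A. Finite-precision implementation

## 1 Introduction

In the stochastic block model, every pair of vertices is equally likely to be compared. Many inference problems have a geometry instead: comparisons occur between nearby points, or along the edges of a prescribed graph. The recent paper [SBM26] samples the block-model posterior in total variation once the signal-to-noise ratio exceeds an absolute constant. We show that a constant threshold persists when the complete graph is replaced by any geometry with large neighborhoods and no narrow bottleneck.

Let $X_1,\dots,X_n$ be independent uniform signs. For a pair $e=uv$ and a spin vector $\sigma$, write $\sigma_e=\sigma_u\sigma_v$. Each pair has a known centered law $Q_e$ on $[-\beta,\beta]$, where $\beta<1$, given by finitely many rational atoms and weights. Conditional on $X$, the observations are independent, with

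$$\mathbb P(Y_e=y\mid X)=(1+yX_e)\,Q_e(y).$$

Any noisy measurement of $X_e$ with finitely many outcomes, all possible under both inputs, has a sufficient statistic of this form. The posterior and the signal-to-noise ratios are

$$\mu_Y(\sigma)\propto\prod_e(1+Y_e\sigma_e),\qquad s_e=\sum_y y^2Q_e(y),\qquad \kappa_v=\sum_u s_{uv}.$$

In particular $\mathbb E[Y_e\mid X]=s_eX_e$. An unobserved pair has $Q_e=\delta_0$.

The *block model with kernel $w$ and contrast $\theta$* has independent edges $A_e$ of probabilities $w_e(1+\theta X_e)$. It corresponds to

$$Y_e=\theta\,\frac{A_e-w_e}{1-w_e},\qquad s_e=\frac{\theta^2w_e}{1-w_e}.$$

### 1.1 Main result

Put $s(A,B)=\sum_{u\in A,v\in B}s_{uv}$ and $\Lambda=\log^7n$. Our assumptions on the geometry are

$$\kappa\le\kappa_v\le\kappa^2\quad\text{for every }v, \tag{1.1}$$

$$s(A,A^c)\ge\Lambda\quad\text{whenever }\min\{|A|,|A^c|\}\ge\Lambda. \tag{1.2}$$

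Fix $\epsilon\in(0,1/2]$. We also assume one of two regimes.

- **(W) Weak observations.** $\beta\le\log^{-8}n$.
- **(S) Sparse block model.** The data form a block model with $\max_ew_e\le n^{-\epsilon}$ and $|\theta|\le1-\epsilon$.

In regime (W) we take $\epsilon=1/2$, so the thresholds below are absolute.

**Theorem 1.1.** *There is a constant $C_\epsilon$ with the following property. For each fixed $\kappa\ge C_\epsilon$, a randomized algorithm, given $(Q_e)$ and $Y$, runs in polynomial time on every input and has an output law $\widehat\mu_Y$ satisfying*

$$\mathbb E\,\mathrm{TV}(\widehat\mu_Y,\mu_Y)=o(1),$$

*uniformly over all models satisfying (1.1), (1.2), and either (W) or (S).*

The sampler starts from an estimator that is accurate in every neighborhood. Define the *local distance*

$$d_s(\sigma,\tau)=\max_v\sum_{u:\,\sigma_u\ne\tau_u}s_{uv}.$$

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, there is a polynomial-time estimator $z$, reading only a uniformly random half of the pairs, with the following property. With probability $1-o(1)$, one of $x=\pm X$ satisfies*

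$$d_s(z,x)\le e^{-c\kappa},\qquad d_H(z,x)\le e^{-c\kappa}n,$$

*where $c>0$ is absolute and $d_H$ is Hamming distance.*

When all $\kappa_v$ are below a small absolute constant, no estimator beats random guessing [AB20, PW20]. Thus, for models in this class with $\kappa_v$ of equal order, the statistical and computational thresholds for recovery differ by at most a constant factor.

Condition (1.2) is much weaker than expansion, as the next statement illustrates.

**Corollary 1.3.** *Let $\Gamma$ be a known $N$-regular graph in which every cut with more than $N/2$ vertices on each side has at least $N\log^7n$ edges. The conclusions of both theorems hold in the following cases, with rational parameters.*

*(i) $N\ge\log^{17}n$, and each edge of $\Gamma$ reports $X_e$ correctly with probability $(1+\theta)/2$, where $N\theta^2$ is bounded and exceeds an absolute constant.*

*(ii) $N\ge n^\epsilon$, and each edge of $\Gamma$ is retained with probability $a/N$ within communities and $b/N$ between them. Here $a,b$ are fixed, $a/b\in[\epsilon,1/\epsilon]$, and $(a-b)^2/[2(a+b)]$ exceeds a constant depending only on $\epsilon$.*

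*If $N\geq\log^{17}n$, the cut condition holds for the graph joining points within $\ell^\infty$ distance $R$ on a discrete torus of any fixed dimension.*

Case (ii) includes geometric block models of constant average degree. We do not identify the optimal threshold. Host graphs of bounded degree, such as nearest-neighbor lattices, are not covered. Our threshold also deteriorates as $|\theta|\to1$, whereas that of [SBM26] for the complete graph does not.

### 1.2 Related work

The closest work is [SBM26]. We take from it the idea of conditioning the data on two replicas, the passage from their disagreement fibers to a weak Poincaré inequality, and deterministic estimates for near-forests, which build on [LMRW24]. Its two initializations, through a rank-two matrix and through a single Hamming ball, are specific to the complete graph.

For Gaussian synchronization on the complete graph, Li [Li26] and Paliy and Sohn [PS26] sample throughout the recovery regime. Small replica disagreement is also used for mixing in [BER26, GS26].

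Outside the complete graph, recovery has been studied on grids [AMM+18], in Euclidean models [SB18], and on graphs with locality [CKST16]. The last paper grows and stitches spectral estimates, as we do. For general graphs, [CSG16] gives cut conditions for exact recovery without an efficient algorithm, and [ABBS14] analyzes a semidefinite program under an expansion condition. Exact recovery generally needs logarithmic signal at each vertex. We know of no earlier efficient algorithm, for sampling or for weak recovery, that works at constant signal under a cut condition alone.

Several devices are borrowed. Lemma 2.1 is a form of graph cloning [BBH19]. Asymmetric spectral methods for sparse data appear in [BCN23]. Our merge step uses the certificate of [ABBS14] on a well-connected subgraph, in the spirit of [GHKM23]. Lemma 5.3 follows the nonbacktracking method of [BBK20].

### 1.3 Proof overview

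*Recovery.* The kernel may have a polynomially small spectral gap, and an eigenvector of the full data matrix need not track the labels. We first extract *seeds*, which are subgraphs of expansion at least $c/\log^2n$. Even there the noise is far larger than the gap, and an average error bound would allow whole regions of the wrong sign. A moment estimate shows that noise becomes negligible after one step of the underlying walk. This controls the dominant eigenvector in every neighborhood.

Seeds grow by majority votes. If no new seed exists and no vote is possible, the cut condition forces many two-step connections between the current clusters. Some family of clusters then has small effective resistance, and a semidefinite program finds their relative signs exactly. Since these merges make no errors, they can all use the same data.

*Sampling.* We anneal a Gibbs sampler from $z$ to $\mu_Y$. In the analysis, each intermediate law is restricted to a small ball for $d_s$. Inside the ball, every vertex sees mostly correct neighbors in every configuration. A one-step cavity estimate then shows that the law stays far from the boundary, so the restriction is never felt. This argument needs no expansion. Two replicas disagree on a set that carries little signal to any vertex, and the Ising model on that set has a polynomial Poincaré constant.

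### 1.4 Notation and external inputs

Put $\eta=\max_es_e$. Then $\eta\le\beta^2$ always, and $\eta\le2n^{-\epsilon}$ in (S). In (S) we may assume $|\theta|\ge\log^{-8}n$, since otherwise (W) applies. Constants $C,c$ depend at most on $\epsilon$. Asymptotic notation may also depend on $\kappa$, and $n$ is always sufficiently large. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute row sum. Scalar and matrix Chernoff and Bernstein inequalities are used as in [Tro12].

For a symmetric matrix $J$, let $C_{\rm P}(J)$ be the least constant such that

$$\operatorname{Var}f\le C_{\rm P}(J)\sum_i\mathbb E\operatorname{Var}(f\mid t_{-i})$$

for every $f$, under the law proportional to $\exp(t^{\mathsf T}Jt/2)$ on signs. Given blocks $B_1,B_2,\dots$ and a matrix $E$, let $W(E)$ have zero diagonal and entries $\sum_{u\in B_i,v\in B_j}|E_{uv}|$. Graph balls are denoted $\mathcal B_j(v)$. The excess of a connected graph is its number of edges minus its number of vertices plus one.

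**Lemma 1.4.** *(i) [EKZ22] If $\|J\|\le1/4$, then $C_{\rm P}(J)\le2$.*

*(ii) ([Wu06, Theorem 2.1], as applied in [SBM26, Lemma 3.1].) If $\|W(J)\|\le1/2$, then $\operatorname{Var}f\le2\sum_i\mathbb E\operatorname{Var}(f\mid t_{B_i^c})$.*

*(iii) [SBM26, Proposition 3.3] Let the blocks be the components of a graph $H$, each of excess at most $e_0$. Let $U$ contain the isolated vertices, and suppose that, for some $1\le D\le\Delta$ and all $j\ge1$,*

$$|\mathcal B^H_j(v)|\le\Delta D^{j-1},\qquad|\mathcal B^H_j(v)\cap U|\le D^j.$$

*Suppose $J=J_H+E+K$, where the three matrices are symmetric with zero diagonal and:*

- *$J_H$ is supported on $H$, with entries at most $1/(2\sqrt D)$ in absolute value;*
- *$\|W(E)\|\le1/2$, and $\sum_{u,v\in B_i}|E_{uv}|\le1$ for every block;*
- *$K$ is supported on $U\times U$, and $\|K\|\le4^{-e_0-6}$.*

*Then $C_{\rm P}(J)\le16e^{5+2e_0+32\Delta/D}$.*

**Lemma 1.5** ([SBM26, Lemma 2.3])**.** *Let $P$ be a positive semidefinite reversible kernel with stationary law $\nu$ and Dirichlet form $\mathcal E$. Suppose $\operatorname{Var}_\nu f\le A\,\mathcal E(f,f)+b\operatorname{osc}(f)^2$ for every $f$, where $A\geq1$ and $\operatorname{osc}(f)=\max f-\min f$. If a law $\nu'$ satisfies $\nu'\le M\nu$, then*

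$$\mathrm{TV}(\nu'P^T,\nu)\le\sqrt{M(e^{-T/A}/4+b)}.$$

## 2 Recovery on a weak expander

### 2.1 Independent copies

Let $F$ contain each pair independently with probability $1/2$. The observations on $F$ are reserved for §6.

**Lemma 2.1.** *From the variables $Y_e\mathbf 1_{e\notin F}$ one can generate $Y^i_{uv}$, for $i=1,2,3$ and all ordered pairs, which are independent given $X$ and satisfy*

$$\mathbb E[Y^i_{uv}\mid X]=s_{uv}X_uX_v,\qquad\mathbb E[(Y^i_{uv})^2\mid X]\le48^2s_{uv},\qquad|Y^i_{uv}|\le48\beta. \tag{2.1}$$

*Proof.* Put $x=X_e$ and $Q=(Q_e+\delta_0)/2$. The input has law $(1+xy)Q(y)$. Write

$$\prod_{i=1}^6\Big(1+\frac{xy_i}{24}\Big)=r_0(y)+\frac x{24}\sum_{i=1}^6y_ir_i(y),\qquad r_i(y)=\sum_{I\ni i,\ |I|\text{ odd}}\frac1{|I|}\prod_{j\in I\setminus i}\frac{y_j}{24}.$$

Each of $r_0,\dots,r_6$ lies in $[0.9,1.1]$ and has mean one under $Q^{\otimes6}$.

Place the input in a uniform coordinate $i$, fill the others from $Q$, and accept with probability $r_i/4$. The accepted vector has subprobability density $\sum_ir_i(1+xy_i)/24$. On rejection, sample from the density proportional to $r_0-\sum_{i\geq1}r_i/24$, which does not involve $x$. The output has the displayed product density. Multiply its coordinates by $48$. □

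We use the convention $\operatorname{sgn}0=0$ and count a zero label as an error. Every step of the estimator then commutes with the change $Y^i_{uv}\mapsto X_uX_vY^i_{uv}$, up to the orientation of its clusters. In §2 and §3 we therefore condition on $X$ and use (2.1) with $X=\mathbf 1$.

### 2.2 A moment estimate

Call a set $S$ a *seed* if

$$d_u:=s(u,S)\ge\kappa/40\quad(u\in S),\qquad s(A,S\setminus A)\ge\frac{c|A|}{\log^2n}\quad(A\subset S,\ |A|\le|S|/2).$$

Fix a seed. Define matrices on $S$ by $P_{uv}=s_{uv}/d_u$ and $E_{uv}=Y^1_{uv}/d_u-P_{uv}$. The entries of $E$ are independent and centered. For $\delta=C/\kappa\le1$,

$$\mathbb E|E_{uv}|^r\le P_{uv}\,\delta\,(\delta\beta)^{r-2}\qquad(r\ge2). \tag{2.2}$$

Call a deterministic matrix *spread* if its entries are at most $\eta$ in absolute value and its absolute row sums are at most $2$. For a probability vector $b$, put $\|g\|_b^2=\sum_vb_v|g_v|^2$. Set

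$$T=\lceil\log^6n\rceil,\qquad\chi=1/(30T).$$

**Lemma 2.2.** *Let $\mathsf W=E^{j_0}R_1E^{j_1}\cdots R_kE^{j_k}$, where the $R_i$ are spread, $j_0\ge0$, and $j_i\ge1$ for $i\geq1$. Suppose $1\le J:=\sum_ij_i\le\lceil\log n\rceil$, and put $p=\lceil(\log n)/J\rceil$. If $\max_vb_v\le\eta$ and $\max_v|f_v|\le1$, then*

$$\big(\mathbb E\|\mathsf Wf\|_b^{2p}\big)^{1/2p}\le(C\sqrt\delta)^J\chi^k.$$

*Proof.* Expand the moment as a sum over $p$ pairs of walks. The two walks of a pair share a start $v$, of weight $b_v$. Each walk makes $J$ *steps* of $E$ and $k$ *jumps* of the matrices $R_i$. There are $m=2pJ\le5\log n$ steps in total.

A term vanishes unless each directed edge used by a step is used at least twice. By (2.2), we may assign weight $P_{uv}$ to the first traversal of an edge, $\delta$ to the second, and $\delta\beta$ to each later one. At least $m/2$ steps are repetitions.

Read the walks in order. Call the starts of pairs, the jumps, and the first traversals *free moves*. A free move is a *hit* if it lands on a vertex already visited. At most $3m$ vertices are visited. Given the past, the choices for a hit have total weight at most $3m\eta$. The choices for another free move have total weight at most $1$, or $2$ for a jump. Let $h$ be the number of hits.

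We claim that $h\ge pk$. Consider a jump onto a new vertex $u$. It is followed by a step, whose edge must be used again, so $u$ is visited again. This second visit cannot come through an old edge, since no edge into $u$ has been used. It is therefore a hit. Distinct such jumps have distinct endpoints, so at most $h$ of the $2pk$ jumps are not hits. At most $h$ are hits, and the claim follows.

We now fix the type of each move, at a cost of $C^m$, and bound the choices for repetitions.

*Regime (S).* A walk that has just discovered a vertex can leave it only by a free move. It returns to old vertices only by a hit. Hence its number of free moves from old vertices is at most one more than its number of hits. At most $h+1$ pairs visit a given vertex, so every out-degree is at most $3h+3$. The total weight is at most

$$C^m\delta^{m/2}\max_{h\ge pk}(3h+3)^m(3m\eta)^h.$$

Here $3m\eta\le\chi^2n^{-\epsilon/2}\le\chi^2e^{-\epsilon m/10}$, and $(3h+3)e^{-\epsilon h/10}\le C$. This gives the bound.

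*Regime (W).* Let $g$ be the number of third or later traversals. Each has at most $m$ choices. A second traversal has more than one choice only when it leaves a vertex at its third or later visit. Include this information in its type.

Each free move into a vertex accounts for at most one further visit that is a second traversal or the start of a partner walk. Thus at most $2h+g$ visits are third or later visits. The total weight is at most

$$C^m\delta^{m/2}\max_{h\ge pk,\ g\ge0}(3m\eta)^h(m\beta)^gm^{2h+g}.$$

Since $m^2\beta\le1$ and $3m^3\eta\le3m^3\beta^2\le\chi^2$, the bound follows again. □

### 2.3 The dominant eigenvector

**Proposition 2.3.** *Let $\mathsf A=(I+P+E)/2$, and let $\zeta$ be the vector of signs of a column of $\mathsf A^n$ of largest norm. If $\kappa\ge C$, then outside probability $n^{-3}$, one of the two orientations of $\zeta$ satisfies*

$$s(u,\{v\in S:\zeta_v\ne1\})\le d_u/4\qquad\text{for every }u\in S.$$

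*Proof.* Let $\pi_u\propto d_u$, $\Pi=\mathbf 1\pi^{\mathsf T}$, and $M=(I+P)/2-\Pi$. The entries of $\pi$ and of all positive powers of $P$ are at most $\eta$. Hence $\Pi$ and $M^j-2^{-j}I$ are spread for $j\ge1$.

Cheeger's inequality gives a spectral gap of order at least $\log^{-4}n$, so $\|M^T\|_\infty\le n^{-10}$. Since $\eta\ge1/n$, it follows that $M^j-2^{-j}I=e^{3-3j/T}R_j$ with $R_j$ spread, for every $j\ge1$. For complex $\lambda$ with $|\lambda|\ge e^{-1/T}$,

$$G_\lambda:=(\lambda-M)^{-1}=c_0(\lambda)I+\sum_{j\ge1}c_j(\lambda)R_j,\qquad|c_0|\le3,\quad|c_j|\le30e^{-j/T}.$$

Expand $(G_\lambda E)^J$ in words. By Lemma 2.2 and Minkowski's inequality, the $L^{2p}$ norm of $\sup_\lambda\|(G_\lambda E)^Jf\|_b$ is at most

$$(C\sqrt\delta)^J(3+30T\chi)^J\le e^{-10J}$$

for large $\kappa$. Since $\Pi G_\lambda=\Pi/\lambda$, the same bound for $\Pi(G_\lambda E)^J$ has an additional factor $\chi$.

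Now $2pJ\ge2\log n$. Markov's inequality and a union bound give, outside probability $n^{-3}$, for all $u$, all such $\lambda$, and $1\le J\le\lceil\log n\rceil$,

$$\|(G_\lambda E)^J\mathbf 1\|_{P(u,\cdot)}\le e^{-5J},\qquad|\pi^{\mathsf T}(G_\lambda E)^J\mathbf 1|\le\chi e^{-5J},\qquad\|(G_\lambda E)^J\|_\infty\le n^2e^{-5J}.$$

For the last bound, take $b=\pi$, let $f$ run over the coordinate vectors, and use $\min\pi\ge n^{-2}$. By submultiplicativity, the norms of all higher powers sum to at most $2/n$.

Consequently $\lambda-M-E/2$ is invertible, and

$$\psi_\lambda:=\lambda(\lambda-M-E/2)^{-1}\mathbf 1=\sum_{J\ge0}(G_\lambda E/2)^J\mathbf 1$$

satisfies $\|\psi_\lambda-\mathbf 1\|_{P(u,\cdot)}\le1/4$ and $|\pi^{\mathsf T}\psi_\lambda-1|\le\chi$.

As $\mathsf A=M+E/2+\Pi$, its eigenvalues in $|\lambda|\ge e^{-1/T}$ are the zeros of $\lambda-\pi^{\mathsf T}\psi_\lambda$, with multiplicity. On the boundary circle, $|\lambda-1|\ge1/(2T)>\chi$. Rouché's theorem gives exactly one zero $\lambda_*$. It is real and simple, satisfies $|\lambda_*-1|\le\chi$, and has eigenvector $\psi=\psi_{\lambda_*}$.

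The rank-one inversion formula bounds the resolvent of $\mathsf A$ on the circle by a polynomial in $n$. Cauchy's formula then shows that $\lambda_*^{-n}\mathsf A^n$ is within $n^{O(1)}e^{-n/(2T)}$ of the spectral projection onto $\psi$. Since $\|\psi\|\le n^{O(1)}$, the selected column is a multiple of $\psi+o(1)$, uniformly in its coordinates. Finally, $\{\psi<1/2\}$ has $P(u,\cdot)$-mass at most $1/4$. □

## 3 Seeds, votes, and merges

### 3.1 A deterministic schedule

**Lemma 3.1.** *Let $B$ be a weighted graph without loops, on at most $n$ vertices, with average weighted degree at least $d>0$. One can find in polynomial time a set $S$ with $|S|\ge2$ such that*

$$B(u,S)\ge d/4\quad(u\in S),\qquad B(A,S\setminus A)\ge\frac{cd|A|}{\log^2n}\quad(A\subset S,\ |A|\le|S|/2).$$

*Proof.* Put

$$\Phi(S)=\tfrac12B(S,S)-\tfrac d4|S|\Big(1+\frac{\log|S|}{\log n}\Big).$$

This is nonnegative for the full vertex set and negative for a singleton. Deleting a vertex of degree less than $d/4$ does not decrease it. If $|A|\le|S|/2$ and $B(A,S\setminus A)\le d|A|/(8\log n)$, then $\Phi(A)+\Phi(S\setminus A)\ge\Phi(S)$. In that case we pass to a side with $\Phi\ge0$.

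Repeat these operations, searching for cuts with the $O(\log n)$-approximation algorithm for edge expansion [LR99]. The final set has both properties. □

We maintain disjoint *clusters* and the set $U$ of remaining vertices, starting from $U=[n]$. Until $[n]$ is a single cluster, perform the first available operation below.

- **Seed.** If $U\ne\varnothing$ and $s(U,U)\ge\kappa|U|/10$, apply Lemma 3.1 to $U$ with $d=\kappa/10$. The resulting seed becomes a cluster.
- **Vote.** If $s(u,K)\ge\kappa/40$ for some $u\in U$ and some cluster $K$, add $u$ to $K$.
- **Merge.** Otherwise give distinct clusters the weight $B(K,K')=\sum_{h=1}^ns(h,K)\,s(h,K')$. Apply Lemma 3.1 with $d=\Lambda$, and unite the selected clusters.

**Lemma 3.2.** *The schedule is well defined and ends after at most $3n$ operations.*

*Proof.* Every $u$ in a cluster $K$ satisfies $s(u,K)\ge\kappa/40$. Each cluster therefore has at least $\kappa/(40\eta)\ge\Lambda$ vertices.

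Suppose that the first two operations are unavailable. For $h\in U$, put $p_h=s(h,U^c)$. If $U\neq\varnothing$, the average of $p_h$ exceeds $0.9\kappa$, whereas each cluster contributes less than $\kappa/40$. Hence there are $k\ge2$ clusters, and this also holds if $U=\varnothing$. By convexity,

$$\sum_{h\in U}\sum_{K\ne K'}s(h,K)s(h,K')\ge\sum_{h\in U}p_h\Big(p_h-\frac\kappa{40}\Big)\ge\frac\kappa{40}\,s(U,U^c).$$

A vertex $h$ in a cluster $K$ contributes at least $(\kappa/40)\,s(h,U^c\setminus K)$ to the corresponding sum. By (1.2),

$$\sum_{K\ne K'}B(K,K')\ge\frac\kappa{40}\sum_Ks(K,K^c)\ge\Lambda k.$$

Thus Lemma 3.1 applies. Each operation reduces either $|U|$ or the number of clusters. □

The schedule depends only on $s$. The data enter through the labels. When $u$ first joins a cluster $K$, set

$$z_u=\operatorname{sgn}\sum_{v\in K}Y^2_{uv}\zeta_v. \tag{3.1}$$

The reference $\zeta$ is given by Proposition 2.3 for a seed, and by the current labels of $K$ for a vote.

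At a merge, compute for the selected clusters

$$\widehat B(K,K')=\sum_h\Big(\sum_{u\in K}Y^3_{hu}z_u\Big)\Big(\sum_{v\in K'}Y^3_{hv}z_v\Big).$$

Maximize $\sum_{K\ne K'}\widehat B(K,K')Z_{KK'}$, to additive error one, over positive semidefinite $Z$ with unit diagonal. Multiply the labels of each selected cluster by the sign of its entry in the first row of $Z$.

### 3.2 Exact merging

**Lemma 3.3.** *Let $\omega_u$ be independent Bernoulli variables of mean at most $1/100$. Let $z_u\in\{-1,0,1\}$ equal $1$ whenever $\omega_u=0$, and suppose $(z,\omega)$ is independent of $Y^3$. For any merge in the schedule, outside probability $n^{-3}$, the computed matrix $Z$ has positive entries.*

*Proof.* Let $\mathcal L$ and $\widehat{\mathcal L}$ be the Laplacians of $B$ and $\widehat B$ on the $k$ selected clusters. Sort the values of a function as $f_1\le\dots\le f_k$. Lemma 3.1 gives

$$f^{\mathsf T}\mathcal Lf\ge\frac{c\Lambda}{\log^2n}\sum_{i<k}\min\{i,k-i\}(f_{i+1}-f_i)^2.$$

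By Cauchy–Schwarz,

$$\operatorname{osc}(f)^2\le r\,f^{\mathsf T}\mathcal Lf,\qquad r=C\log^{-4}n. \tag{3.2}$$

Work on $\mathbf 1^\perp$ and fix a selected cluster $K_0$. For $u$ in a selected cluster $K$, put $\phi_u=\mathcal L^{-1/2}(e_K-e_{K_0})$. Let $M_{uv}=(\phi_u-\phi_v)(\phi_u-\phi_v)^{\mathsf T}$. Then $\|\phi_u\|^2\le r$ and $\|M_{uv}\|\le r$. With $u,v$ ranging over the selected clusters and $y_{hu}=Y^3_{hu}z_u$,

$$\sum_h\sum_{u<v}s_{hu}s_{hv}M_{uv}=I,\qquad\mathcal L^{-1/2}\widehat{\mathcal L}\mathcal L^{-1/2}=\sum_h\Xi_h,\qquad\Xi_h=\sum_{u<v}y_{hu}y_{hv}M_{uv}.$$

We first bound the conditional mean. Put $N_u=\sum_{h,v}s_{hu}s_{hv}M_{uv}$, so that $\sum_uN_u=2I$ and $\|N_u\|\le\kappa^4r$. The matrix Chernoff inequality gives $\sum_u\omega_uN_u\preceq I/4$ outside probability $n^{-4}$. Since $z_uz_v\ge1-2\omega_u-2\omega_v$, on this event $\sum_h\mathbb E[\Xi_h\mid z]\succeq I/2$.

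Condition on $z$. The matrices $\Xi_h$ are now independent. Split each $y_{hu}$ into its mean and its centered part. The linear and quadratic terms of $\Xi_h$ are orthogonal, so (2.1) and the operator Cauchy–Schwarz inequality give

$$\mathbb E(\Xi_h-\mathbb E\Xi_h)^2\preceq C\sum_us_{hu}\Big(\sum_vs_{hv}z_vM_{uv}\Big)^2+C\sum_{u<v}s_{hu}s_{hv}M_{uv}^2\preceq C\kappa^2r\sum_{u<v}s_{hu}s_{hv}M_{uv}.$$

The total variance is thus $O(r)$. Moreover,

$$\Xi_h=\Big(\sum_uy_{hu}\Big)\Big(\sum_uy_{hu}\phi_u\phi_u^{\mathsf T}\Big)-\Big(\sum_uy_{hu}\phi_u\Big)\Big(\sum_uy_{hu}\phi_u\Big)^{\mathsf T}.$$

Bernstein's inequality for these three sums gives $\|\Xi_h\|=O(r\log^2n)$ outside probability $n^{-20}$. Always $\|\Xi_h\|=O(n^2)$, so truncation at that level changes the means negligibly. Matrix Bernstein now bounds the deviation of $\sum_h\Xi_h$ by $O(\sqrt{r\log n}+r\log^3n)=o(1)$, outside probability $n^{-4}$. Hence $\widehat{\mathcal L}\succeq\mathcal L/4$.

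The objective at the all-ones matrix exceeds that at $Z$ by $\langle\widehat{\mathcal L},Z\rangle$. This quantity is therefore at most one. Applying (3.2) to the coordinates of a Gram representation of $Z$ yields $2-2Z_{KK'}\le r\langle\mathcal L,Z\rangle\le4r$. □

*Proof of Theorem 1.2.* Consider an ideal run in which every seed has the orientation given by Proposition 2.3 and merges change no labels. Call the reference in (3.1) *accurate* if its errors carry at most a quarter of $s(u,K)$. At the first inaccurate reference, stop the ideal run and set all remaining labels to $1$.

Row $u$ of $Y^2$ is used only once. Given the past and an accurate reference, the sum in (3.1) has mean at least $s(u,K)/2\ge\kappa/80$, variance at most $48^2s(u,K)$, and bounded increments. Its probability of being nonpositive is at most $\rho=e^{-2c\kappa}$, with $c$ absolute. The errors of the ideal run are therefore dominated by independent Bernoulli variables $\omega_u$ of mean $\rho$, and the whole run is independent of $Y^3$.

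By Chernoff's inequality, with probability $1-o(1)$,

$$\max_v\sum_us_{uv}\omega_u\le2\kappa^2\rho\le e^{-c\kappa},\qquad\sum_u\omega_u\le e^{-c\kappa}n.$$

On this event, and on the events of Proposition 2.3, the ideal run never stops. Lemma 3.3 applies to the ideal labels at each of the at most $n$ merges.

Changing the orientation of a cluster conjugates the semidefinite program by a diagonal sign matrix. By induction, the actual labels on each cluster equal the ideal labels up to one sign. At the end there is one cluster. Replace any zero labels arbitrarily. □

## 4 A locally confined phase

Let $\alpha\in(0,\epsilon]$ be a constant depending only on $\epsilon$, to be chosen in §5. The threshold on $\kappa$ is chosen afterward.

In §4 and §5 we condition on $X$. We fix a center $\xi$, a fugacity $\lambda\in(0,1]$, and a set $F'$ of pairs, such that

$$d_s(\xi,X)\le\alpha/4,\qquad\sum_{u:\,uv\in F'}s_{uv}\ge\kappa/3\quad\text{for every }v.$$

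Put $\Omega_\xi=\{\sigma:d_s(\sigma,\xi)\le\alpha\}$ and

$$\nu(\sigma)\propto\mathbf 1_{\Omega_\xi}(\sigma)\,\lambda^{d_H(\sigma,\xi)}\prod_{e\in F'}(1+Y_e\sigma_e). \tag{4.1}$$

**Proposition 4.1.** *If $\kappa\ge C$, then $\mathbb E\,\nu\{d_s(\sigma,\xi)>\alpha/2\}\le ne^{-\log^2n}$.*

*Proof.* Replacing $Y_e$ by $Y_eX_e$ and reflecting $Q_e$, we may take $X=\mathbf 1$. Put $k=\lceil\log^2n\rceil$. Let $A\subset\{\xi=1\}$ have size $k$, and let

$$\mathcal T=\{\sigma\in\Omega_\xi:\sigma_u=-1\text{ for all }u\in A\}.$$

Negating $A$ maps $\mathcal T$ into $\Omega_\xi$. It does not decrease the fugacity factor, and it changes only the likelihood factors on the set $\partial$ of pairs in $F'$ with exactly one endpoint in $A$.

For $e\in\partial$, let $t_e$ be the spin of its outer endpoint. Let $\langle\cdot\rangle$ be the average over $\mathcal T$ with weight (4.1), omitting the factors on $\partial$. This average is independent of $Y_\partial$, and

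$$\nu(\mathcal T)\le\sqrt{Z_-/Z_+},\qquad Z_\pm=\Big\langle\prod_{e\in\partial}(1\pm Y_et_e)\Big\rangle.$$

Every configuration in $\Omega_\xi$ satisfies $\sum_{e\in\partial:\,t_e=-1}s_e\le5\alpha k/4$. Also $\sum_{e\in\partial}s_e\ge(\kappa/3-1)k$, because $k\eta\le1$. Therefore

$$\mathbb EZ_-=\Big\langle\prod_{e\in\partial}(1-s_et_e)\Big\rangle\le e^{-(\kappa/3-4)k}.$$

The expectation of $(1+Y_et_e)^{-1}$ equals one if $t_e=1$. If $t_e=-1$, it equals $1+2\sum_yQ_e(y)y^2/(1-y)\le1+2s_e/\epsilon$. Jensen's inequality gives $\mathbb EZ_+^{-1}\le e^{3k}$. By Cauchy–Schwarz,

$$\mathbb E\nu(\mathcal T)\le e^{-\kappa k/7}.$$

For a vertex $v$, let $L_v=\sum_{u:\,\xi_u=1}s_{uv}\mathbf 1_{\sigma_u=-1}$. The sum of the products of $k$ distinct terms of $L_v$, taken in order, is at least $(L_v-k\eta)_+^k$. Its expectation is at most $(\kappa^2e^{-\kappa/7})^k$. Thus $L_v>\alpha/4$ has probability at most $(8\kappa^2e^{-\kappa/7}/\alpha)^k\le e^{-k}$. Finally, $d_s(\sigma,\xi)\le\alpha/4+\max_vL_v$. □

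## 5 Disagreement fibers

### 5.1 The conditional law of the observations

Given $Y$, draw $\sigma,\tau$ independently from $\nu$. Let $V$ be their disagreement set. A *fiber* consists of all pairs with a given $V$ and given spins outside $V$. Call it *interior* if all its configurations lie in $\Omega_\xi$. This holds whenever $d_s(\sigma,\xi)$ and $d_s(\tau,\xi)$ are at most $\alpha/2$. On an interior fiber,

$$s(v,V)\le\alpha\quad\text{for every }v. \tag{5.1}$$

The fugacity factors and the factors on pairs leaving $V$ are constant along a fiber. On an interior fiber, $t=\sigma_V=-\tau_V$ therefore has the zero-field Ising law with couplings

$$J_e=2\operatorname{artanh}Y_e\qquad(e\in F',\ e\subset V).$$

For the rest of this section, we discard all pairs outside $F'$.

**Lemma 5.1.** *Conditional on the fiber and on any set of other observations, the law of $Y_e$ has a density $g$ with respect to $Q_e$ satisfying $|g(y)-1|\le C(|y|+s_e)$.*

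*Proof.* First condition on $\sigma,\tau$ and all other observations. As a function of $Y_e=y$, the normalizing constant of (4.1) is proportional to $1+my$ for some $|m|\le1$. The conditional density is proportional to

$$\frac{(1+yX_e)(1+y\sigma_e)(1+y\tau_e)}{(1+my)^2}.$$

This function equals one at zero, and its first two derivatives are bounded by $C$ on $|y|\le1-\epsilon$. Since $Q_e$ is centered, its integral is within $Cs_e$ of one. The resulting bound is preserved by averaging. □

**Proposition 5.2.** *For a sufficiently small $\alpha=\alpha(\epsilon)$, conditional on any interior fiber, $C_{\rm P}(J)\le n^C$ outside probability $O(n^{-12})$.*

*Proof in regime (W).* Reveal the observations inside $V$ in order. Couple each one maximally with a fresh variable $Y^0_e$ of law $Q_e$. The $Y_e^0$ are independent and centered.

By Lemma 5.1, the variable $|Y_e-Y^0_e|+Y_e^2\le3\beta$ has conditional mean at most $Cs_e$. The Chernoff bound for adapted variables and (5.1) give

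$$\|J-2Y^0\|_\infty\le C\alpha+C\beta\log n.$$

By [BvH16, Corollary 3.12 and Remark 3.13], a symmetric matrix with independent centered entries bounded by $\beta$, and row variances at most $\alpha$, satisfies $\|Y^0\|\le C\sqrt\alpha+C\beta\sqrt{\log n}$. Both bounds hold outside probability $n^{-12}$. Thus $\|J\|\le1/4$ for small $\alpha$, and Lemma 1.4(i) applies. □

### 5.2 Inhomogeneous sparse graphs

In the next two lemmas, $A$ is a graph on at most $n$ vertices with independent edges. Their probabilities satisfy

$$p_{uv}\le Cn^{-\epsilon},\qquad\sum_vp_{uv}\le L\le\log^{17}n.$$

We write $\Pi_U$ for the coordinate projection onto $U$. Counting plane trees shows that the expected number of $k$-vertex subtrees of $A$ containing a given vertex is at most $(4L)^{k-1}$.

**Lemma 5.3.** *Suppose $L\ge1$. Outside probability $n^{-12}$, every set $U$ of vertices of degree at most $1024L$ satisfies $\|\Pi_U(A-p)\Pi_U\|\le C\sqrt L$.*

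*Proof.* Put $Z=A-p$ and $\ell=\lceil\log n\rceil$. Let $\mathsf B$ be the nonbacktracking matrix, with entries $\mathsf B_{(u,v),(v,v')}=Z_{vv'}\mathbf 1_{v'\ne u}$. We have $\mathbb E|Z_e|^r\le p_e$ for $r\ge2$. Hence $\mathbb E\|\mathsf B^\ell\|_{\rm F}^2$ is bounded by a sum over at most $n^2$ initial edges and over pairs of nonbacktracking walks of length $\ell$ that together use each edge at least twice. Each distinct edge has weight $p_e$.

There are at most $\ell$ first traversals. Suppose $h$ of them end at an old vertex. The choices for each of these have total weight at most $C\ell n^{-\epsilon}$, and those for each of the others at most $L$. A walk that reaches a new vertex must continue along a new edge or end. The explored graph therefore has maximum degree at most $2h+4$. Consequently

$$\mathbb E\|\mathsf B^\ell\|_{\rm F}^2\le n^2\,3^{2\ell}L^\ell\max_h(2h+4)^{2\ell}(C\ell n^{-\epsilon})^h\le n^2(C\sqrt L)^{2\ell}.$$

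Outside probability $n^{-12}$, the spectral radius of $\mathsf B$ is less than $1/t_0$, where $t_0=c/\sqrt L\le1/2$.

The weighted Ihara formula [WF09] states that $\det(I-t\mathsf B)=\det\mathcal H_t\prod_e(1-t^2Z_e^2)$, where

$$\mathcal H_t(u,v)=-\frac{tZ_{uv}}{1-t^2Z_{uv}^2}\quad(u\ne v),\qquad\mathcal H_t(u,u)=1+\sum_v\frac{t^2Z_{uv}^2}{1-t^2Z_{uv}^2}.$$

By continuity from $t=0$, both $\mathcal H_{\pm t_0}$ are positive definite. Bounding the cubic terms by their row sums gives

$$\pm t_0Z\preceq I+2t_0^2\operatorname{diag}\Big(\sum_vZ_{uv}^2\Big).$$

Now use $\sum_vZ_{uv}^2\le\deg(u)+L$. □

**Lemma 5.4.** *Let $R=O(\log n)$ satisfy $(4L)^{2R}\le n^{\epsilon/10}$, and put $e_0=\lceil28/\epsilon\rceil$. Let $g(u)\in[0,n^{\epsilon/10}]$ be increasing in $A$ and determined by the graph induced on $\mathcal B_R(u)$. Outside probability $O(n^{-12})$:*

*(i) every ball of radius $R$ has excess less than $e_0$;*

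*(ii) if every ball of radius $2R$ has at most $n^{\epsilon/10}$ vertices, then*

$$\max_v\sum_up_{vu}g(u)\le3L\max_u\mathbb Eg(u)+o(1).$$

*Proof.* A ball violating (i) contains a tree on $k\le1+2e_0R$ vertices with $e_0$ additional edges. The expected number of these is at most $\sum_kn(4L)^{k-1}(Ck^2n^{-\epsilon})^{e_0}\le n^{-12}$.

For (ii), put $k=\lceil13\log n\rceil$. Call $(u_1,\dots,u_k)$ *separated* if their pairwise distances exceed $2R$. Then

$$\mathbb E\Big[\mathbf 1_{\rm separated}\prod_ig(u_i)\Big]\le\prod_i\mathbb Eg(u_i).$$

Indeed, expose $\mathcal B_R(u_1)$. On the event of separation, the other balls can be computed after deleting this one. The remaining edges are unexposed, so induction and monotonicity apply.

Under the hypothesis of (ii), choosing the $u_i$ one at a time gives

$$\sum_{\rm separated}\ \prod_ip_{vu_i}g(u_i)\ge\Big(\sum_up_{vu}g(u)-Ckn^{-4\epsilon/5}\Big)_+^k.$$

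The left side has expectation at most $(L\max\mathbb Eg)^k$. Apply Markov's inequality and sum over $v$. □

*Proof of Proposition 5.2 in regime (S).* All graphs below have vertex set $V$. By Lemma 5.1, the successive edge probabilities lie between $p^-=w(1-C|\theta|)_+$ and $p^+=w(1+C|\theta|)$. Common uniform variables give

$$A^-\subset A\subset A^+,$$

where each of $A^-$, $A^+$, and $A^\circ=A^+-A^-$ has independent edges. By (5.1), the row sums of $p^+$ are at most $L_1=C\alpha/\theta^2$.

Write $J=jA+M$, where $j=2\operatorname{artanh}\theta$. The matrix $M$ vanishes on edges and equals $-2\operatorname{artanh}(\theta w_e/(1-w_e))$ on nonedges. Thus

$$|M_e|\le C|\theta|w_e,\qquad|M_e+jp^-_e|\le C\theta^2w_e+Cw_e(w_e+A_e). \tag{5.2}$$

We choose, in order, a large $L_0$, a small $\theta_0$, and a small $\alpha$, all depending only on $\epsilon$.

*Case $|\theta|\le\theta_0$.* Put

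$$L=\lceil\max\{L_0,L_1\}\rceil,\qquad D=1024L,\qquad\Delta=D+14\log n,\qquad R=\lceil(\log n)/L\rceil.$$

The quantity $\theta^2L\le\theta_0^2(L_0+1)+C\alpha$ can be made arbitrarily small.

Apply the excision of [SBM26, §4.1] to $A^+$. By Lemma 4.1 and equation (4.1) of that paper, which are deterministic, it produces a subgraph $H$ and a set $U$ with these properties.

- $U$ contains the isolated vertices of $H$ and both endpoints of every edge of $A^+$ outside $H$.
- Vertices of $U$ have $A^+$-degree at most $D$, and $|\mathcal B_i^H(v)\cap U|\le D^i$.
- Any two vertices of a nontrivial component of $H$ lie in a *heavy* set, meaning a connected set $S$ with $A^+$-degree sum at least $64L|S|$.

Given a tree on $k$ vertices, the exponential of its degree sum has mean at most $e^{9Lk}$. The expected number of heavy $k$-sets containing a given vertex is thus at most $(4L)^ke^{-55Lk}\le e^{-50Lk}$. Outside probability $n^{-12}$, all heavy sets have size at most $R$.

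Exploration of $A^+$ is dominated by a Poisson branching process of mean $2L$. Its population $N_i$ through depth $i$ satisfies $\mathbb E\exp(N_i/D^{i-1})\le e^{1+4L}$ [SBM26, proof of Lemma 4.3]. Hence $|\mathcal B_i(v)|\le\Delta D^{i-1}$ for all $i\geq1$ and $v$, outside probability $n^{-12}$. For large $L_0$ we have $\Delta D^{2R}\le n^{\epsilon/10}$.

Each component of $H$ lies in a ball of radius $R$. Let $q(u)$ be the size of the component of $u$. Apply Lemma 5.4, taking for $g(u)$ the sum of $|S|$ over heavy sets $S\ni u$ of size at most $R$, truncated at $n^{\epsilon/10}$. Then $\mathbb Eg(u)\le2e^{-50L}$. We conclude that all components have excess less than $e_0$, and that

$$\sum_{u\notin U}w_{vu}q(u)\le1,\qquad\sum_uw_{vu}q(u)\le L+1\qquad\text{for every }v\in V. \tag{5.3}$$

Let $A_H$ consist of the edges of $A$ in $H$. Decompose $J=J_H+E+K$, where

$$J_H=jA_H,\qquad E=M-\Pi_UM\Pi_U,$$

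$$K=\Pi_U\big[j(A^--p^-)+j(A-A^-)-jA_H+(M+jp^-)\big]\Pi_U.$$

Lemma 5.3 controls the first term of $K$. For the second, use $0\le A-A^-\le A^\circ$, Lemma 5.3, and $\|p^+-p^-\|_\infty\le C\alpha/|\theta|$. On $U$, each component of $A_H$ is a tree of degree at most $D$ with at most $e_0$ additional edges, so its norm is at most $2\sqrt D+e_0$. The last term is bounded by (5.2). Altogether,

$$\|K\|\le C(|\theta|\sqrt L+\alpha)+o(1).$$

For nonnegative vectors $x,y$, Cauchy–Schwarz gives

$$\|\operatorname{diag}(x)^{1/2}\,w\,\operatorname{diag}(y)^{1/2}\|^2\le\max_v(wx)_v\,\max_v(wy)_v. \tag{5.4}$$

Each nonzero entry of $E$ has an endpoint outside $U$. Applying Cauchy–Schwarz within components, and then (5.3) and (5.4), we obtain

$$\|W(E)\|\le C|\theta|\,\|\operatorname{diag}(q\mathbf 1_{U^c})^{1/2}\,w\,\operatorname{diag}(q)^{1/2}\|\le C|\theta|\sqrt{L+1}.$$

The sum of $|E_{uv}|$ within a component is at most $Cn^{\epsilon/5-\epsilon}$. All hypotheses of Lemma 1.4(iii) now hold, and $\Delta/D\le1+\log n$.

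*Case $|\theta|>\theta_0$.* Decrease $\alpha$ so that $L=C\alpha/\theta_0^2\ge L_1$ is at most a small constant. Put $R=\lceil20\log n\rceil$. The tree count shows that all components of $A^+$ have at most $R$ vertices, outside probability $n^{-12}$. Use these components as blocks, and again denote their sizes by $q(u)$.

Apply Lemma 5.4 with $g(u)=\min\{|\mathcal B_R(u)|,R\}$, whose mean is at most $2$. The blocks have excess less than $e_0$, and $\max_v(wq)_v\le7L$. By (5.2) and (5.4), $\|W(J)\|\le CL\le1/2$.

The couplings inside a block have total absolute value at most $C\log n$. Its conditional law is therefore within a factor $n^C$ of a product law, and its Poincaré constant is at most $n^C$. Lemma 1.4(ii) completes the proof. □

### 5.3 A weak Poincaré inequality

**Proposition 5.5.** *Let $\mathcal E$ be the Dirichlet form of the random-scan heat-bath chain for $\nu$. There is $b(Y)\geq0$ with $\mathbb Eb\le n^{-10}$ such that, for every $f$,*

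$$\operatorname{Var}_\nu f\le n^C\mathcal E(f,f)+b(Y)\operatorname{osc}(f)^2.$$

*Proof.* We follow the comparison in [SBM26, Proposition 6.1]. Call a fiber *good* if it is interior and $C_{\rm P}(J)\le n^C$. Let $b(Y)$ be the $\nu\otimes\nu$-probability of the other fibers. Propositions 4.1 and 5.2 bound its mean.

On a good fiber, $\Psi(t)=f(\sigma)-f(\tau)$ is odd, and hence centered. Since $2\operatorname{Var}_\nu f=\mathbb E_{\nu\otimes\nu}\Psi^2$,

$$2\operatorname{Var}_\nu f\le n^C\sum_i\mathbb E_{\nu\otimes\nu}\big[\mathbf 1_{\rm good}\mathbf 1_{i\in V}\operatorname{Var}(\Psi\mid t_{-i})\big]+b\operatorname{osc}(f)^2.$$

Fix both replicas outside $i$. Let $p,q$ be their conditional probabilities of a plus at $i$, and let $x,y$ be the corresponding increments of $f$. The contribution to the $i$th term is at most

$$\frac{p(1-p)q(1-q)}{p(1-q)+q(1-p)}(x+y)^2\le2p(1-p)x^2+2q(1-q)y^2.$$

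The right side has average $4\,\mathbb E_\nu\operatorname{Var}(f\mid\sigma_{-i})$. Summing over $i$ gives $4n\,\mathcal E(f,f)$. □

## 6 Annealing to the exact posterior

*Proof of Theorem 1.1.* Choose $F$ as in §2.1 and compute $z$ by Theorem 1.2. Start from $z$. For each law in the following list, run $T_*=n^{C}$ random-scan heat-bath updates, with $C$ sufficiently large.

1. The laws proportional to $\lambda^{d_H(\sigma,z)}\prod_{e\in F}(1+Y_e\sigma_e)$, with $\lambda=(1+1/n)^{-i}$ for $i=n^3,\dots,0$.
2. The laws proportional to $\prod_{e\in F'}(1+Y_e\sigma_e)$, as $F'$ grows from $F$ to the set of all pairs, one pair at a time.

Multiply the final configuration by an independent fair sign. The algorithm imposes no constraint on its configurations.

For the analysis, take $\kappa$ so large that $e^{-c\kappa}\le\alpha/4$. With probability $1-o(1)$, we have $d_s(z,X)\le\alpha/4$ after a choice of the sign of $X$, and every vertex has signal at least $\kappa/3$ in $F$. We work on this event.

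Restrict the laws of the first list to $\Omega_z$, and those of the second list to $\Omega_X$. Conditional on $(X,F,z)$, the observations on $F$ have their original law, so §4 and §5 apply to the first list. They apply to the second list conditional on $(X,F)$. By symmetry, the choice of sign does not affect its error bounds.

Let $\nu'$ and $\nu$ be consecutive restricted laws in one list. Then $\nu'\le M\nu$ with $M=\max\{e,2/\epsilon\}$. The restricted and unrestricted kernels agree at each state within local distance $\alpha/2$ of the center $\xi$, since $\eta\le\alpha/2$. Started from $\nu'$, they can be coupled for $T_*$ steps outside probability

$$MT_*\,\nu\{d_s(\sigma,\xi)>\alpha/2\}.$$

Propositions 4.1 and 5.5 and Lemma 1.5 now show that the unrestricted updates carry $\nu'$ to within expected distance $O(n^{-5})$ of $\nu$. Markov kernels contract total variation, so these errors add. Over the $O(n^3)$ stages they total $O(n^{-2})$.

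It remains to check the start, the junction of the two lists, and the end.

At the start, $\lambda\le e^{-n^2/2}$, while changing one spin multiplies the likelihood by at most $(2/\epsilon)^n$. The first law is therefore within $o(1)$ of the point mass at $z$.

At the junction, the two laws are restrictions of one measure to $\Omega_z$ and to $\Omega_X$. Each is concentrated on the ball of radius $\alpha/2$ around its own center, and both of these balls lie in $\Omega_z\cap\Omega_X$. Their expected distance is $o(1)$.

At the end, the fair sign produces $\mu_Y$ conditioned on the disjoint union $\Omega_X\cup\Omega_{-X}$. If $\sigma$ is drawn from $\mu_Y$, then $(\sigma,z)$ has the same law as $(X,z)$. Theorem 1.2 thus places both $\sigma$ and $X$ within $\alpha/4$ of $\pm z$, with probability $1-o(1)$. The union has expected posterior mass $1-o(1)$. □

*Proof of Corollary 1.3.* In both cases $s$ is constant on the edges of $\Gamma$, so (1.1) holds for a suitable fixed $\kappa$, after dividing the bounded range of signals into finitely many intervals. A set $A$ of size at most $N/2$ sends at least half of its edges outside, so $s(A,A^c)\ge\kappa|A|/2$. A cut with two larger sides has signal at least $\kappa\log^7n$. This proves (1.2). Case (i) lies in (W), and case (ii) lies in (S) with $\epsilon/2$ in place of $\epsilon$.

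On a torus, each cube with $R+1$ points per side is a clique whose size is of order $N$. If some cube has at least a quarter of its points on each side of a cut, the cut has order $N^2$ edges. Otherwise, translating a cube one step at a time shows that all cubes have the same minority side. Every vertex on that side then has order $N$ neighbors across the cut. If both sides have more than $N/2$ vertices, we again obtain order $N^2$ edges, which exceeds $N\log^7n$. □

## A Finite-precision implementation

The schedule uses rational arithmetic, with logarithms replaced by rational approximations. The matrix power $\mathsf A^n$ has entries of polynomial bit length. Each semidefinite program has a bounded feasible set, with the identity in its relative interior, and is solved only to additive error one.

The probabilities in Lemma 2.1 and in the heat-bath updates are rationals of polynomial bit length. There are polynomially many random choices. Implementing each with $n$ fair bits changes the output law by $o(1)$. Every loop has a polynomial bound independent of $Y$, and the algorithm returns a fixed configuration if the schedule cannot continue. The running time is therefore polynomial in $n$ and the input length on every input.
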